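# Iteration-complexity of sparse ergodic means of the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter proved that the mean of the first $k$ iterates of the alternating direction method of multipliers (ADMM) satisfies an $\varepsilon$-subdifferential relaxation of the optimality conditions, with residual and $\varepsilon$ of order $1/k$. We determine how many iterates such a mean has to involve. For the exact ADMM with a fixed penalty, applied to a convex problem with a saddle point, some mean of at most $m$ of the first $k$ iterates has $\varepsilon=O(1/k)$ and residual $O(\max\{k^{-1/2}m^{-3/4},k^{-1}\})$. Our main result is a matching lower bound. For all $m\le k$, we construct a polyhedral problem of dimension $O(k)$ on which no affine combination of $m$ of these iterates does better by more than a universal factor, even if it is chosen after the run. Hence, the worst-case number of iterates needed to retain the $O(1/k)$ rate is of order $k^{2/3}$. We also show that this order becomes: i) $k$, if the indices are fixed in advance; ii) at least $\sqrt k$ and at most $\sqrt{k\log k}$, if both subdifferentials are affine; and iii) $k$, for the hybrid proximal extragradient method with a fixed positive error tolerance.

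**Keywords:** ADMM, ergodic mean, lower bound, complexity, Fitzpatrick function.

## 1 Introduction

The ADMM [6, 8] is a classical method for the convex program
$$\min\{f(y)+g(s): Cy+Ds=c\}.\tag{1}$$
Monteiro and Svaiter [14] placed it in a block-decomposition (BD) version of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [16]. They concluded that the mean of the first $k$ iterates satisfies the optimality conditions of (1), with $\varepsilon$-subdifferentials in place of subdifferentials, up to a residual $r$, where
$$r\le \frac{2d_0}{k},\qquad \varepsilon\le\frac{2(1+2\sqrt2)\,d_0^2}{k}.\tag{2}$$
Here $d_0$ is the initial distance to the primal-dual solution set. A related ergodic bound was given by He and Yuan [10].

For a single iterate, the residual is $O(1/\sqrt k)$ [11], and an example of Davis and Yin [4] based on two subspaces shows that this exponent cannot be improved. Averaging therefore gains a factor $\sqrt k$. It also has a cost, stressed for instance in [13]: the iterates are often sparse or of low rank, and a mean of many of them need not be. This raises the question of whether (2) can be obtained with fewer terms.

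In this paper we find the worst-case residual of the best mean of $m$ of the first $k$ iterates. Up to universal constants, it equals $d_0\Phi(k,m)$, where
$$\Phi(k,m):=\max\left\{\frac{1}{k^{1/2}m^{3/4}},\ \frac1k\right\}.\tag{3}$$
The upper bound (Theorem 3.2) uses equal weights on randomly selected iterates and keeps $\varepsilon=O(d_0^2/k)$. The lower bound (Theorem 4.5) holds on a polyhedral problem depending on $k$ and $m$. It concerns the constraint violation alone, and it allows arbitrary indices and arbitrary real coefficients with sum one. Thus, at the price of larger constants, the $k$ terms in (2) can be reduced to order $k^{2/3}$ and no further.

We know of no earlier bounds for the ADMM that are sharp between the cases $m=1$ and $m=k$. Maurey's sampling argument [15], the general tool for sparsifying a mean, gives only $O((km)^{-1/2})$, which requires order $k$ terms to reach $1/k$. We show that this weaker estimate is the correct one for the inexact methods of [14]. In the other direction, examples based on subspaces or quadratic functions cannot give (3), since for them $O(\sqrt{k\log k})$ terms suffice.

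Our results concern the unmodified ADMM and the termination criterion of [14]. Modified methods can attain $O(1/k)$ at a single iterate [12, 13]. If $\varepsilon$-subdifferentials are not allowed, then even the full mean has no uniform $O(1/k)$ residual bound, as Chen, Sun, Yuan, Zhang and Zhao [3] have shown.

Several of our tools come from elsewhere. Stratified sampling, and lower bounds by test functions adapted to the nodes, are classical in numerical integration [1, 9]. Our objective function is a Fitzpatrick function [5]. The idea of prescribing an orbit first and finding the operator afterwards goes back at least to [7]; see [2] for a recent counterexample on means of firmly nonexpansive iterates.

Section 2 recalls the ADMM and its basic estimates. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats prescribed indices, affine problems and inexact iterations. Section 6 lists some open questions.

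### 1.1 Notation

The spaces $\mathbb X,\mathbb Y,\mathbb S$ are finite dimensional inner product spaces, and $\operatorname{aff}$ denotes the affine hull. We write $v\in\partial_\varepsilon f(y)$ if $f(y')\ge f(y)+\langle v,y'-y\rangle-\varepsilon$ for all $y'$. A *weight vector* is an $\alpha\in\mathbb R^k_+$ with $\sum_i\alpha_i=1$. It *has $m$ terms* if at most $m$ of its entries are nonzero. For a sequence $\{y_i\}$, we set $y^\alpha:=\sum_{i=1}^k\alpha_iy_i$.

## 2 Technical background

The first subsection below states the method and the measure of accuracy. The second collects the estimates on which the upper bounds rest.

### 2.1 The ADMM and its weighted means

Let $C:\mathbb Y\to\mathbb X$ and $D:\mathbb S\to\mathbb X$ be linear, let $c\in\mathbb X$, and let $f$ and $g$ be proper closed convex functions.

**ADMM:**

0) Let $\rho>0$ and $(x_0,y_0)\in\mathbb X\times\mathbb Y$ be given, and set $i=1$;

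1) compute
$$s_i\in\operatorname{argmin}_s\ \{g(s)-\langle x_{i-1},Ds\rangle+\tfrac\rho2\|Cy_{i-1}+Ds-c\|^2\},$$
$$y_i\in\operatorname{argmin}_y\ \{f(y)-\langle x_{i-1},Cy\rangle+\tfrac\rho2\|Cy+Ds_i-c\|^2\};$$

2) set $x_i=x_{i-1}-\rho(Cy_i+Ds_i-c)$ and $i\leftarrow i+1$, and return to step 1.

**end**

We assume throughout that:

A.1) there is a saddle point, that is, a triple $(y^*,s^*,x^*)$ with $C^*x^*\in\partial f(y^*)$, $D^*x^*\in\partial g(s^*)$ and $Cy^*+Ds^*=c$;

A.2) the subproblems in step 1 always have solutions.

Both conditions hold under the assumptions of [14, Section 7]. We let $d_0$ be the infimum of $(\rho^{-1}\|x_0-x^*\|^2+\rho\|C(y_0-y^*)\|^2)^{1/2}$ over all saddle points.

With $\tilde x_i:=x_{i-1}-\rho(Cy_{i-1}+Ds_i-c)$, step 1 is equivalent to
$$D^*\tilde x_i\in\partial g(s_i),\qquad C^*x_i\in\partial f(y_i).\tag{4}$$
Hence, for $i,j\ge1$,
$$F_{ij}:=\langle x_i-x_j,C(y_i-y_j)\rangle\ge0,\qquad G_{ij}:=\langle\tilde x_i-\tilde x_j,D(s_i-s_j)\rangle\ge0.$$
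The following is the transportation formula [14, Theorem 2.2] in the present setting.

**Proposition 2.1.** *For a weight vector $\alpha$, let $\varepsilon_f:=\frac12\sum_{i,j}\alpha_i\alpha_jF_{ij}$ and $\varepsilon_g:=\frac12\sum_{i,j}\alpha_i\alpha_jG_{ij}$. Then*
$$C^*x^\alpha\in\partial_{\varepsilon_f}f(y^\alpha),\qquad D^*\tilde x^\alpha\in\partial_{\varepsilon_g}g(s^\alpha).\tag{5}$$

*Proof.* Averaging the subgradient inequalities and using convexity, we get
$$f(y)\ge f(y^\alpha)+\langle C^*x^\alpha,y-y^\alpha\rangle-\textstyle\sum_i\alpha_i\langle C^*x_i,y_i-y^\alpha\rangle .$$
The last sum equals $\varepsilon_f$. The same argument applies to $g$. ∎

The accuracy of a weighted mean is therefore measured by
$$r(\alpha):=\big(\rho\|Cy^\alpha+Ds^\alpha-c\|^2+\rho^{-1}\|x^\alpha-\tilde x^\alpha\|^2\big)^{1/2},\qquad\varepsilon(\alpha):=\varepsilon_f+\varepsilon_g .$$
For uniform weights, these are the two quantities in (2); see [14, Theorem 7.5].

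### 2.2 Basic estimates

Define
$$u_i=(a_i,b_i):=(\rho^{-1/2}x_i,\ \rho^{1/2}Cy_i),\qquad R_i=(p_i,q_i):=u_{i-1}-u_i .$$
The definitions of $x_i$ and $\tilde x_i$ give
$$\rho^{-1/2}\tilde x_i=a_i-q_i,\qquad\rho^{1/2}(Ds_i-c)=p_i-b_i,\qquad r(\alpha)=\|R^\alpha\|.\tag{6}$$

**Lemma 2.2.** *For all $i,j\ge1$,*
$$\|u_{i-1}-u_{j-1}\|^2-\|u_i-u_j\|^2=2(F_{ij}+G_{ij})+\|(p_i+q_i)-(p_j+q_j)\|^2.\tag{7}$$
*Moreover:*

a) *$\|u_i-u_j\|\le2d_0$ for all $i,j\ge0$;*

b) *$\{\|R_i\|\}$ is non-increasing, and $\|R_n\|^2\le d_0^2/(n-1)$ for $n\ge2$;*

c) *$\sum_{i\ge1}(F_{i,i+l}+G_{i,i+l})\le2d_0^2$ for every $l\ge0$.*

*Proof.* Let $a=a_i-a_j$, and define $b,p,q$ likewise. By (6),
$$F_{ij}+G_{ij}=\langle a,b\rangle+\langle a-q,p-b\rangle=\langle a,p\rangle+\langle b,q\rangle-\langle p,q\rangle .$$
The left side of (7) equals $2\langle a,p\rangle+2\langle b,q\rangle+\|p\|^2+\|q\|^2$, which proves (7).

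The same computation applies with the $j$-th iterate replaced by a saddle point and $p_j=q_j=0$. With $u^*=(\rho^{-1/2}x^*,\rho^{1/2}Cy^*)$, it gives
$$\|u_{i-1}-u^*\|^2-\|u_i-u^*\|^2\ge\|p_i+q_i\|^2,\tag{8}$$
and a) follows.

For $i\ge2$ we have $\langle p_i,q_i\rangle=F_{i-1,i}\ge0$, so (8) yields $\sum_{i\ge2}\|R_i\|^2\le d_0^2$. Identity (7) with $j=i+1$ shows that $\|R_{i+1}\|\le\|R_i\|$. This proves b). For c), sum (7) with $j=i+l$ over $i$ and use a). ∎

Statement b) is essentially the non-ergodic estimate of [11].

## 3 Means with few terms

In this section we sparsify the mean by stratified sampling. This improves on independent sampling because the residuals vary slowly. For the sum $p_i+q_i$, slow variation is visible in (7), and similar remainder terms occur in [4, 11]. We need it for $p_i$ and $q_i$ separately.

**Lemma 3.1.** *For every $n\ge2$, we have $\sum_{i>n}\|R_{i+1}-R_i\|^2\le5d_0^2/(n-1)$.*

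*Proof.* For $i\ge2$, we have $F_{i-1,i+1}=\langle p_i+p_{i+1},q_i+q_{i+1}\rangle$, and hence
$$\langle p_{i+1}-p_i,q_{i+1}-q_i\rangle+F_{i-1,i+1}=2F_{i-1,i}+2F_{i,i+1}\ge0 .$$
It follows that
$$\|R_{i+1}-R_i\|^2\le\|(p_{i+1}+q_{i+1})-(p_i+q_i)\|^2+2F_{i-1,i+1}.$$
Sum over $i>n$. By (7) for indices at distance one, the first terms add up to at most $\|R_{n+1}\|^2$. By (7) for indices at distance two, the second terms add up to at most $\|u_{n-1}-u_{n+1}\|^2\le4\|R_n\|^2$. Now apply Lemma 2.2(b). ∎

**Sampling scheme:**

0) Given $k\ge18$ and $1\le m\le k$, set
$$n=\lfloor k/3\rfloor,\qquad\bar m=\min\{m,\lfloor n^{2/3}\rfloor\},\qquad h=\lfloor n^{1/2}\bar m^{-1/4}\rfloor;$$

1) draw, independently and uniformly, $t$ from $\{n,\dots,2n-1\}$ and $\xi_1,\dots,\xi_{\bar m}$ from $\{1,\dots,h\}$;

2) give weight $1/\bar m$ to each of the indices $i_j=t+(j-1)h+\xi_j$, $j=1,\dots,\bar m$.

**end**

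Two remarks are in order. First, $h\ge1$ and $\bar mh\le n$, so the indices are distinct and lie between $n+1$ and $k$. Second, they can be drawn before the run, so only running sums need to be stored.

**Theorem 3.2.** *Let $k\ge18$ and $1\le m\le k$. The weight vector produced by the sampling scheme satisfies*
$$\mathbb E\,r(\alpha)^2\le425\,d_0^2\,\Phi(k,m)^2,\qquad\mathbb E\,\varepsilon(\alpha)\le4d_0^2/k.\tag{9}$$
*In particular, some weight vector with $m$ terms satisfies*
$$r(\alpha)\le30\,d_0\,\Phi(k,m),\qquad\varepsilon(\alpha)\le8d_0^2/k.$$

*Proof.* Condition on $t$. The mean of $R^\alpha$ is then $(u_t-u_{t+\bar mh})/(\bar mh)$, whose norm is at most $2d_0/(\bar mh)$.

Let $J$ be the set of the $h$ possible values of $i_j$, and let $i,i'$ be independent and uniform in $J$. Since $\mathbb E|i-i'|\le h/3$, the Cauchy–Schwarz inequality shows that the variance of $R_{i_j}$ is
$$\tfrac12\,\mathbb E\|R_i-R_{i'}\|^2\le\frac h6\sum_{l\in J}\|R_{l+1}-R_l\|^2 .$$
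By independence, the conditional variance of $R^\alpha$ is at most
$$\frac h{6\bar m^2}\sum_{l=t+1}^{t+\bar mh}\|R_{l+1}-R_l\|^2 .$$
Each $l>n$ occurs in this sum for at most $\bar mh$ of the $n$ values of $t$. Using Lemma 3.1, the inequality $n\ge6$, and $\frac12\le h\,n^{-1/2}\bar m^{1/4}\le1$, we obtain
$$\mathbb E\,r(\alpha)^2\le\frac{4d_0^2}{\bar m^2h^2}+\frac{5h^2d_0^2}{6\bar m\,n(n-1)}\le\frac{17\,d_0^2}{n\,\bar m^{3/2}}.$$
Since $n\ge k/4$ and $\lfloor n^{2/3}\rfloor\ge\frac34n^{2/3}$, we have $n\bar m^{3/2}\ge\min\{km^{3/2},k^2\}/25$. This gives the first bound in (9).

Now condition on $\xi_1,\dots,\xi_{\bar m}$ instead. For each pair $j\le j'$, the difference $i_{j'}-i_j$ is fixed, while $i_j$ is uniform on $n$ values. By Lemma 2.2(c), the conditional expectation of $F_{i_ji_{j'}}+G_{i_ji_{j'}}$ is at most $2d_0^2/n$. Hence $\mathbb E\,\varepsilon(\alpha)\le d_0^2/n\le4d_0^2/k$.

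The last assertion is immediate if $d_0=0$. Otherwise, divide $r(\alpha)^2$ and $\varepsilon(\alpha)$ by their bounds in (9), and choose an outcome for which the two ratios add up to at most $2$. ∎

## 4 A matching lower bound

For a nonempty set $I\subset\{1,\dots,k\}$, define
$$\mu(I):=\inf\big\{\rho^{1/2}\|Cy+Ds-c\|:\ y\in\mathbb Y,\ s\in\operatorname{aff}\{s_i:i\in I\}\big\}.$$
Clearly $r(\alpha)\ge\mu(I)$ whenever $\alpha$ is supported on $I$. We construct a problem for which $\mu(I)$ is large for all small sets $I$ at once.

The construction has three steps. Subsection 4.1 turns a proximal point trajectory into a run of the ADMM. Subsection 4.2 shows that a sequence which violates monotonicity only slightly is a component of such a trajectory. Subsection 4.3 exhibits a sequence of this kind whose increments cannot be cancelled with few terms.

### 4.1 From monotone paths to runs of the ADMM

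We call vectors $z_0,\dots,z_k$ of an inner product space a *monotone path* if the increments $v_i:=z_{i-1}-z_i$ satisfy
$$\langle v_i,z_i\rangle\ge0,\qquad\langle v_i-v_j,z_i-z_j\rangle\ge0,\qquad1\le i,j\le k.$$

**Lemma 4.1.** *Let $z_0,\dots,z_k$ be a monotone path and let $\rho>0$. There are an instance of (1) and a starting point such that A.1 and A.2 hold, $\dim\mathbb X\le2k+2$, $C$ is an isometry, $D$ is the identity, $f=0$, $g$ is a maximum of $k+1$ affine functions, and*
$$d_0\le\sqrt2\,\|z_0\|,\qquad\mu(I)=\operatorname{dist}\big(0,\operatorname{aff}\{v_i:i\in I\}\big)\quad\text{for all }I.$$
*If $\langle v_i,z_j\rangle+\langle v_j,z_i\rangle=0$ for all $i,j\ge1$, then $g$ can instead be taken to be the indicator function of a subspace.*

*Proof.* Let $\mathbb Y$ be the span of the path, $\mathbb X=\mathbb S=\mathbb Y\times\mathbb Y$, $Cy=(y,0)$ and $c=0$. Define
$$y_i=\rho^{-1/2}z_i,\quad x_i=\rho^{1/2}(0,z_i),\quad s_i=\rho^{-1/2}(-z_i,v_i),\quad\tilde x_i=\rho^{1/2}(-v_i,z_i),$$
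$$g(s)=\max\Big\{0,\ \max_{1\le i\le k}\big[\langle\tilde x_i,s\rangle-\langle v_i,z_i\rangle\big]\Big\}.$$
These vectors satisfy step 2 and the definition of $\tilde x_i$, and $C^*x_i=0\in\partial f(y_i)$. Moreover, $\langle\tilde x_i,s_j\rangle=\langle v_i,z_j\rangle+\langle v_j,z_i\rangle$, so
$$\langle\tilde x_i,s_j\rangle-\langle v_i,z_i\rangle=\langle v_j,z_j\rangle-\langle v_i-v_j,z_i-z_j\rangle .$$
Since the path is monotone, the $j$-th affine function attains the maximum at $s_j$. Thus $\tilde x_j\in\partial g(s_j)$, and (4) holds. Both subproblems are strongly convex, so these vectors are the first $k$ iterates of the ADMM.

We have $g\ge0=g(0)$, so the origin is a saddle point, and the bound on $d_0$ follows. If $s=\sum_i\alpha_is_i$, then the second component of $\rho^{1/2}(Cy+s)$ is $\sum_i\alpha_iv_i$, and the first vanishes for a suitable $y$. This gives the formula for $\mu(I)$.

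Under the last hypothesis, every $\tilde x_i$ is orthogonal to the span of $s_1,\dots,s_k$. The argument then works with the indicator function of that span. ∎

Up to a linear change of variables, $g$ is the Fitzpatrick function [5] of the monotone set formed by $(0,0)$ and the pairs $(z_i,v_i)$.

### 4.2 Completing a nearly monotone path

We first construct a path which satisfies the monotonicity inequalities with a margin. Let
$$\theta(l):=\min\left\{\frac{l^2}{250k^2},\ \frac1{25k}\right\}.$$

**Lemma 4.2.** *There are $\omega_0,\dots,\omega_k\in\mathbb R^{k+1}$ with $\|\omega_0\|=1$ whose increments $\nu_i:=\omega_{i-1}-\omega_i$ satisfy, for $1\le i,j\le k$,*
$$\langle\nu_i,\omega_i\rangle\ge\frac1{25k},\qquad\|\nu_i\|^2\ge\frac1{25k},\qquad\langle\nu_i-\nu_j,\omega_i-\omega_j\rangle\ge\theta(i-j).$$

*Proof.* Let $\gamma=1/(10k)$ and $\beta=e^{4\gamma}$. The Gaussian kernel is positive definite, so there are vectors with Gram matrix
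$$\langle\omega_i,\omega_j\rangle=K_{ij}:=\exp\big(-5\gamma(i+j)-\gamma(i-j)^2\big),\qquad0\le i,j\le k.$$
They satisfy $\langle\nu_i,\omega_j\rangle=K_{ij}(\beta e^{2\gamma(i-j)}-1)$. In particular, $\langle\nu_i,\omega_i\rangle\ge4\gamma/e\ge1/(25k)$.

Let $l=i-j$, $\tau=\gamma l^2$ and $\kappa=e^{-5\gamma(i+j)}\ge1/e$. Then $K_{ii}+K_{jj}\ge2\kappa$ and $K_{ij}=\kappa e^{-\tau}$. Also,
$$2\kappa(1-e^{-\tau})\ge\tfrac2e\left(1-\tfrac1e\right)\min\{\tau,1\}\ge\tfrac25\min\{\tau,1\}.\tag{10}$$
Taking $j=i-1$, we get $\|\nu_i\|^2\ge2\gamma/5=1/(25k)$.

Finally, $\cosh(2\gamma l)\le e^{2\gamma\tau}$, and the function $\tau\mapsto1-e^{-\tau}$ is concave. Hence
$$\begin{aligned}\langle\nu_i-\nu_j,\omega_i-\omega_j\rangle&=(K_{ii}+K_{jj})(\beta-1)-2K_{ij}\big(\beta\cosh(2\gamma l)-1\big)\\&\ge2\kappa\big[\beta(1-e^{-(1-2\gamma)\tau})-(1-e^{-\tau})\big]\\&\ge2\kappa(1-e^{-\tau})\,[\beta(1-2\gamma)-1].\end{aligned}$$
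The last bracket is at least $2\gamma-8\gamma^2\ge\gamma$. By (10), the product is at least $\frac25\gamma\min\{\gamma l^2,1\}=\theta(l)$. ∎

This margin can absorb the violations of a second component.

**Proposition 4.3.** *Let $\zeta_0,\dots,\zeta_k$ be vectors with $\|\zeta_0\|\le1$ whose increments $e_i:=\zeta_{i-1}-\zeta_i$ satisfy*
$$\langle e_i,\zeta_i\rangle\ge-\frac1{25k},\qquad\langle e_i-e_j,\zeta_i-\zeta_j\rangle\ge-\theta(i-j),\qquad1\le i,j\le k.\tag{11}$$
*Then there is a polyhedral instance as in Lemma 4.1 such that $d_0\le1$ and*
$$\mu(I)\ge\tfrac12\operatorname{dist}\big(0,\operatorname{aff}\{e_i:i\in I\}\big)\quad\text{for all }I.$$

*Proof.* By Lemma 4.2, the vectors $z_i=\frac12(\omega_i,\zeta_i)$ form a monotone path with $\|z_0\|^2\le1/2$. Apply Lemma 4.1. ∎

### 4.3 A sequence which resists sparse cancellation

For $\varphi\in\ell^2(\mathbb Z)$, let $(\Delta\varphi)(t):=\varphi(t-1)-\varphi(t)$. We use two elementary inequalities:
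$$\varphi(t)^2\le\|\varphi\|\,\|\Delta\varphi\|,\qquad\|\Delta\varphi\|^2\le\|\varphi\|\,\|\Delta^2\varphi\|.\tag{12}$$
The first follows from $2\varphi(t)^2\le\sum_j|\varphi(j-1)^2-\varphi(j)^2|$ and the Cauchy–Schwarz inequality. The second follows by summation by parts.

The next result provides a test function for each set of indices.

**Lemma 4.4.** *Let $h$ and $m$ be positive integers, let $N=2hm$, and let $I\subset\mathbb Z$ with $1\le|I|\le m$. There is a finitely supported $\varphi$ such that $\Delta\varphi=1$ on $I$ and:*

a) *$\|\varphi\|^2\le2N^3$, $\ \|\Delta\varphi\|^2\le2N$ and $\|\Delta^3\varphi\|^2\le32N/h^4$;*

b) *$-N\le\varphi\le0$, $\ |\Delta\varphi|\le1$ and $|\Delta^2\varphi|\le2/h$ everywhere.*

*Proof.* Let $J=I+\{0,\dots,2h-2\}$, so that $|J|\le N$. Set $Q(t)=0$ for $t<\min J$, and then
$$Q(t)=\begin{cases}Q(t-1)+1,&t\in J,\\\max\{Q(t-1)-1,0\},&t\notin J.\end{cases}$$
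The sequence $Q$ makes exactly $|J|$ unit steps up and $|J|$ unit steps down, and it makes a step at every $t$ with $Q(t)>0$. Therefore $0\le Q\le N$, $\|\Delta Q\|^2\le2N$ and $\|Q\|^2\le2N^3$.

Let $(A\psi)(t)=h^{-1}\sum_{j=0}^{h-1}\psi(t+j)$ and $\varphi=-A^2Q$. Since $A$ commutes with $\Delta$ and $\Delta Q=-1$ on $J$, we have $\Delta\varphi=1$ on $I$.

On both $\ell^2$ and $\ell^\infty$, we have $\|A\|\le1$ and $\|\Delta A\|\le2/h$, the latter because $(\Delta A\psi)(t)=[\psi(t-1)-\psi(t+h-1)]/h$. All the bounds now follow from $\Delta\varphi=-A^2\Delta Q$, $\Delta^2\varphi=-A(\Delta A)\Delta Q$ and $\Delta^3\varphi=-(\Delta A)^2\Delta Q$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $1\le m\le k$ and $\rho>0$. There are a polyhedral instance of (1), of the form described in Lemma 4.1, and a starting point with $d_0\le1$ such that*
$$\mu(I)\ge\frac{\Phi(k,m)}{144}\qquad\text{for every }I\subset\{1,\dots,k\}\text{ with }1\le|I|\le m.$$
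*In particular, $r(\alpha)\ge\Phi(k,m)/144$ for every weight vector with $m$ terms.*

*Proof.* If $\Phi(k,m)=1/k$, apply Proposition 4.3 to the scalars $\zeta_i=1-i/k$, all of whose increments equal $1/k$.

Otherwise, let $h=\lceil5k^{1/2}m^{-1/4}\rceil$ and $N=2hm$. Then
$$Nh\ge50k,\qquad Nh^3\ge1250k^2,\qquad N\le12k^{1/2}m^{3/4}.\tag{13}$$
Endow $\ell^2(\mathbb Z)$ with the equivalent Hilbert norm
$$\|\varphi\|_*^2:=N^{-1}\|\varphi\|^2+N\|\Delta\varphi\|^2+Nh^4\|\Delta^3\varphi\|^2 .$$
Define $\zeta_i$ by $\langle\zeta_i,\varphi\rangle_*=\varphi(i)$ for all $\varphi$. The increments $e_i=\zeta_{i-1}-\zeta_i$ then satisfy
$$\langle e_i,\varphi\rangle_*=(\Delta\varphi)(i),\qquad\langle e_i-e_{i+1},\varphi\rangle_*=(\Delta^2\varphi)(i+1).$$

We first verify the hypotheses of Proposition 4.3. If $\|\varphi\|_*\le1$, then
$$\|\varphi\|\le N^{1/2},\quad\|\Delta\varphi\|\le N^{-1/2},\quad\|\Delta^3\varphi\|\le h^{-2}N^{-1/2},\quad\|\Delta^2\varphi\|\le h^{-1}N^{-1/2},$$
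where the last bound comes from the second inequality in (12) applied to $\Delta\varphi$. The first inequality in (12), applied to $\varphi$, $\Delta\varphi$ and $\Delta^2\varphi$, now gives
$$\|\zeta_i\|_*^2\le1,\qquad\|e_i\|_*^2\le\frac1{Nh},\qquad\|e_i-e_{i+1}\|_*^2\le\frac1{Nh^3}.$$
Translations preserve $\|\cdot\|_*$. Hence $\|\zeta_{i-1}\|_*=\|\zeta_i\|_*$ and $\|\zeta_{i-1}-\zeta_{j-1}\|_*=\|\zeta_i-\zeta_j\|_*$. Expanding the squares and using (13), we obtain
$$\langle e_i,\zeta_i\rangle_*=-\tfrac12\|e_i\|_*^2\ge-\frac1{100k},$$
$$\langle e_i-e_j,\zeta_i-\zeta_j\rangle_*=-\tfrac12\|e_i-e_j\|_*^2\ge-\min\left\{\frac{(i-j)^2}{2Nh^3},\frac2{Nh}\right\}\ge-\theta(i-j).$$
Thus (11) holds, and Proposition 4.3 yields an instance which does not depend on $I$.

Now let $1\le|I|\le m$, and let $\varphi$ be given by Lemma 4.4. By part a) of that lemma,
$$\|\varphi\|_*^2\le2N^2+2N^2+32N^2=36N^2 .$$
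For any real numbers $\alpha_i$, $i\in I$, with sum one,
$$1=\sum_{i\in I}\alpha_i(\Delta\varphi)(i)=\Big\langle\sum_{i\in I}\alpha_ie_i,\varphi\Big\rangle_*\le6N\,\Big\|\sum_{i\in I}\alpha_ie_i\Big\|_* .$$
Therefore $\mu(I)\ge1/(12N)$, and the last inequality in (13) completes the proof. ∎

We point out two consequences. First, suppose that a guarantee $r(\alpha)\le Md_0/k$ can be met with $m$ terms on every instance. Then
$$m\ge(144M)^{-4/3}\,k^{2/3}.$$
Conversely, by Theorem 3.2, $\lceil k^{2/3}\rceil$ terms suffice with $M=30$ when $k\ge18$.

Second, the lower bound is not tied to the transportation formula. Suppose that an inclusion $v\in\partial_\varepsilon g(s)$ is deduced only from convexity and from the points $s_i$, values $g(s_i)$ and subgradients $\tilde x_i$ with $i\in I$. Adding to $g$ the indicator function of the convex hull of these points leaves this information valid. Hence $s$ must lie in that hull, and the scaled constraint violation is at least $\mu(I)$ for every choice of $y$.

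## 5 Three variants of the question

The exponent $2/3$ depends on three features of our setting: the indices are not prescribed, the problem may be nonlinear, and the iterations are exact. The three subsections below examine these features in turn.

### 5.1 Indices fixed in advance

No deterministic schedule, such as keeping equally spaced iterates, can replace the sampling scheme.

**Proposition 5.1.** *Let $\rho>0$, and let $I\subset\{1,\dots,k\}$ have $m\ge1$ elements. There is a polyhedral instance, depending on $I$, with $d_0\le1$ and $\mu(I)\ge k^{-3/4}m^{-1/4}/46$. Hence, a guarantee $r(\alpha)\le Md_0/k$ for all instances with a prescribed support requires $m\ge k/(46M)^4$.*

*Proof.* Let $h=\lceil\sqrt{k/m}\,\rceil$, so that $N=2hm\le4\sqrt{km}$. Let $\delta=k^{-3/4}m^{-1/4}/23$, take $\varphi$ from Lemma 4.4, and define the scalars $\zeta_i=\delta\varphi(i)$. By part b) of that lemma, $|\zeta_0|\le\delta N\le1$, $|e_i\zeta_i|\le\delta^2N\le1/(100k)$, and
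$$|(e_i-e_j)(\zeta_i-\zeta_j)|\le\delta^2\min\{2(i-j)^2/h,\ 2N\}\le\theta(i-j).$$
Since $e_i=\delta$ for all $i\in I$, Proposition 4.3 gives $\mu(I)\ge\delta/2$. ∎

### 5.2 Affine problems

We call an instance *affine* if the graphs of $\partial f$ and $\partial g$ are affine manifolds. This covers convex quadratic functions and indicator functions of subspaces. For such instances, (5) holds with exact subdifferentials, so only $r(\alpha)$ matters.

**Proposition 5.2.** *Let $k\ge18$ and $\rho>0$. Then:*

a) *there is a weight vector with at most $2\sqrt{k\ln k}$ terms, depending only on $k$, such that $r(\alpha)\le46d_0/k$ on every affine instance;*

b) *for every $m\ge1$, there is an affine instance with $d_0\le1$ on which $r(\alpha)\ge1/(26m\sqrt k)$ for every weight vector with $m$ terms.*

*Proof.* a) Fix a saddle point, write $u_i-u^*=(\hat a_i,\hat b_i)$, and let $w_i=\hat a_i+\hat b_i$. By (6),
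$$\rho^{-1/2}(\tilde x_{i+1}-x^*)=w_{i+1}-\hat b_i,\qquad\rho^{1/2}D(s_{i+1}-s^*)=\hat a_i-w_{i+1}.$$
Let $(a,b,w,w^+)$ be any linear combination of the vectors $(\hat a_i,\hat b_i,w_i,w_{i+1})$, $i\ge1$. Since both graphs are affine and monotone, $\langle a,b\rangle\ge0$ and $\langle w^+-b,a-w^+\rangle\ge0$. Adding these gives $\langle w^+,w-w^+\rangle\ge0$, that is, $\|2w^+-w\|\le\|w\|$.

Hence $Ww_i:=w_{i+1}$ defines a linear map on the span of $\{w_i\}_{i\ge1}$ with $\|2W-\mathrm{Id}\|\le1$. By von Neumann's inequality [17] for the contraction $2W-\mathrm{Id}$, every polynomial $P$ satisfies
$$\|P(W)\|\le\max\{|P(\lambda)|:\lambda\in\mathbb C,\ |2\lambda-1|\le1\}.$$

Let $n=\lfloor k/3\rfloor$, $h=\lfloor\sqrt{n/(2\ln k)}\rfloor\ge1$ and $m=\lfloor n/h\rfloor\le2\sqrt{k\ln k}$. Give weight $1/m$ to the indices $n+2+jh$, $0\le j<m$. Since $p_i+q_i=w_{i-1}-w_i$, we have $p^\alpha+q^\alpha=P(W)w_1$, where
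$$P(\lambda)=(1-\lambda)\,\lambda^n\,\frac1m\sum_{j=0}^{m-1}\lambda^{jh}.$$
On the disk above, $|\lambda|^2+|1-\lambda|^2\le1$. If $|1-\lambda|\ge1/h$, then $|P(\lambda)|\le e^{-n/(2h^2)}\le1/k$. Otherwise, $|1-\lambda^j|\le j/h$ gives $|\sum_{j<h}\lambda^j|\ge h/2$, and so
$$|P(\lambda)|\le\frac{|1-\lambda^{mh}|}{m\,|\sum_{j<h}\lambda^j|}\le\frac4{mh}\le\frac8n\le\frac{32}k .$$
The graph of $\partial f$ is affine and monotone, so $\langle p^\alpha,q^\alpha\rangle\ge0$. Together with (8), this yields
$$r(\alpha)\le\|p^\alpha+q^\alpha\|\le32\|w_1\|/k\le32\sqrt2\,\|u_0-u^*\|/k .$$
Now take the infimum over all saddle points.

b) Let $U$ be the right shift on $\ell^2(\mathbb Z)$, let $V=(\mathrm{Id}+U)/2$, and let $N=\lceil8m\sqrt k\rceil$. Let $\chi$ be the unit mass at $0$, and $\psi$ the uniform probability vector on $\{0,\dots,N-1\}$. Set $z_0(t)=2(1-(t+1)/N)$ on this set, $z_0(t)=0$ elsewhere, and $z_i=V^iz_0$. Then $\|z_0\|\le2\sqrt N$ and $v_i=V^{i-1}(\chi-\psi)$.

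The quadratic form $\langle V\varphi,\varphi-V\varphi\rangle$ vanishes identically. By polarization, the last part of Lemma 4.1 applies and gives an affine instance with $d_0\le2\sqrt{2N}$.

For $j<k$, the vector $V^j\chi$ is nonnegative and $\|V^j\chi\|^2=\binom{2j}j4^{-j}\ge1/(2\sqrt k)$. A weight vector with $m$ terms has $\sum_i\alpha_i^2\ge1/m$. Therefore
$$r(\alpha)\ge\|v^\alpha\|\ge(2m\sqrt k)^{-1/2}-\|\psi\|\ge N^{-1/2}.$$
To conclude, divide the path by $2\sqrt{2N}$ and use $N\le9m\sqrt k$. ∎

### 5.3 Inexact iterations

Let $T$ be maximal monotone and let $\sigma\in(0,1)$. With unit stepsizes and no enlargement, the HPE method generates sequences satisfying
$$v_i\in T(\tilde z_i),\qquad\|v_i+\tilde z_i-z_{i-1}\|\le\sigma\|\tilde z_i-z_{i-1}\|,\qquad z_i=z_{i-1}-v_i.\tag{14}$$
This is the instance of the BD-HPE framework of [14] with zero coupling and a trivial first block. Here $d_0=\operatorname{dist}(z_0,T^{-1}(0))$.

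By [14, Proposition 2.4 and Theorem 2.6], the mean of $v_1,\dots,v_k$ has norm at most $2d_0/k$, and $\sum_i\|v_i\|^2\le d_0^2(1+\sigma)/(1-\sigma)$. Averaging over $m$ independent uniform indices therefore gives
$$\mathbb E\|v^\alpha\|^2\le\frac{4d_0^2}{k^2}+\frac{1+\sigma}{1-\sigma}\,\frac{d_0^2}{km}.$$
For every fixed $\sigma$, however small, this order cannot be improved.

**Proposition 5.3.** *For every $k\ge1$ and $\sigma\in(0,1)$, there are a maximal monotone operator on $\mathbb R^{2k+1}$ and a run of (14) with $d_0\le1$ such that, for every $m\le k$, each affine combination of $m$ of the vectors $v_1,\dots,v_k$ has norm at least $\sigma/(3\sqrt{km})$.*

*Proof.* Let $\omega_i,\nu_i$ be as in Lemma 4.2, let $\iota_1,\dots,\iota_k$ be the standard basis of $\mathbb R^k$, and let $\eta=2\sigma/(5\sqrt k)$. Define
$$z_i=\Big(\omega_i,\ \eta\sum_{j>i}\iota_j\Big),\qquad v_i=(\nu_i,\eta\iota_i),\qquad\tilde z_i=z_i+(0,\eta\iota_i/2).$$
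The second components contribute $\eta^2/2$ to $\langle v_i,\tilde z_i\rangle$ and zero to $\langle v_i-v_j,\tilde z_i-\tilde z_j\rangle$. Hence $(0,0)$ and the pairs $(\tilde z_i,v_i)$ form a monotone set. Let $T$ be a maximal monotone extension of it.

Relations (14) hold because
$$\|v_i+\tilde z_i-z_{i-1}\|=\eta/2\le\sigma\|\nu_i\|\le\sigma\|\tilde z_i-z_{i-1}\|.$$
The second component of an affine combination of $m$ of the $v_i$ has norm at least $\eta/\sqrt m$. Since $\|z_0\|^2=1+k\eta^2\le(6/5)^2$, multiplying the construction by $5/6$ proves the claim. ∎

## 6 Concluding remarks

The pointwise rate $k^{-1/2}$ and the ergodic rate $k^{-1}$ of the ADMM are the two ends of the sharp estimate (3), and the ergodic end is reached with order $k^{2/3}$ iterates. The ADMM bound of [14] can thus be attained with a vanishing fraction of the iterates, while its bound for the general BD-HPE framework cannot.

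Three questions remain open. First, our examples have dimension proportional to $k$, and we do not know the sharp estimate when the dimension is fixed. Second, Proposition 5.2 leaves a gap of order $\sqrt{\log k}$. Third, the exact BD-HPE method with a nonlinear coupling is covered neither by Lemma 3.1 nor by Proposition 5.3, and we do not know whether it admits an $O(1/k)$ mean with $o(k)$ terms.
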